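# Compressive Sensing of Random Overlapping Pulse Streams with an Arbitrary Unknown Pulse

Claude

*Autonomous unpublished manuscript*

**Abstract**—A stream of $S$ pulses sharing one unknown shape of length $F$ has about $S+F$ degrees of freedom, although it can have $SF$ nonzero samples. We show that it can be acquired near this rate and decoded in polynomial time, even under heavy overlap. The pulse is arbitrary. The spikes fall independently at random among $N$ samples, with i.i.d. amplitudes bounded above and away from zero in magnitude, and $L=SF/N$ is the mean overlap. We obtain three results. (i) A designed random matrix with $M=(S+F+L^4/F)\operatorname{polylog}N$ rows permits exact recovery with probability $0.99$, provided $S$ is at least polylogarithmic and $M\le N$. This matches the parameter count, up to logarithms, whenever $L\le\sqrt F$. (ii) Measurement noise that is independent of the spikes and the matrix, and lies below a pulse-dependent threshold, is amplified by at most a factor of seven. (iii) Under the same hypotheses, short-and-sparse blind deconvolution is solvable exactly with no incoherence or invertibility condition on the pulse.

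## I. INTRODUCTION

The cost of acquiring a signal should depend on how much information it carries. Compressive Sensing (CS) achieves this for sparse signals: a length-$N$ vector with $K$ nonzeros can be recovered efficiently from $O(K\log N)$ linear measurements [3]. Structured sparsity models can remove the logarithm, but they still pay for every nonzero [4].

This price is too high for a *pulse stream* $z=x*h$, in which $S$ spikes are convolved with a pulse of length $F$. When $h$ is known, the stream can be sampled at its rate of innovation [5]. Hegde and Baraniuk [1], [2] asked what is possible when $h$ is unknown. They gave an embedding bound of order $(S+F)\log N$, far below the sparsity $K=SF$, and proposed alternating minimization for recovery. Their algorithms assume disjoint pulses, and convergence to the true signal was left open. They identified overlapping pulses as the difficult case [2, Sec. III-B].

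In this paper we treat that case for randomly placed spikes. Our contributions are as follows. First, we construct a measurement matrix and a polynomial-time decoder that work for every pulse of length $F$. The number of measurements is $(S+F)\operatorname{polylog}N$ up to a mean overlap of $\sqrt F$, with an explicit additional term beyond it. For example, if $S=F=N^{2/3}$, a typical sample lies under $N^{1/3}$ pulses and $z$ need not be sparse at all, yet $N^{2/3}\operatorname{polylog}N$ measurements suffice. Second, we prove stability under small measurement noise. Third, we recover both factors, which gives a new guarantee for blind deconvolution even at the Nyquist rate.

The closest work on the last point is that of Kuo, Lau, Zhang and Wright [8]. Given all samples of a Bernoulli–Gaussian stream, they recover a pulse of shift coherence $\mu$ at spike densities up to about $1/(F\sqrt\mu+\sqrt F)$, from a record of length polynomial in $F$. We reach density $F^{-1/2}$, up to logarithms, for every pulse, from a record of length nearly linear in $F$. Longer records allow densities up to $1/\operatorname{polylog}N$. The two amplitude models are not nested: ours permits positive spikes but excludes arbitrarily small ones. Other guarantees require conditioning or invertibility of the pulse [9], [10], or place a factor in a random subspace [6], [7]. To our knowledge, no earlier result gives efficient exact recovery for all pulses at these overlaps.

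Several ingredients are borrowed. Fourth-order blind equalization goes back to [11] and earlier, and cumulant matrices are used in [12]. Reweighting by data samples appears in dictionary learning [13], and Gaussian contractions in tensor decomposition [14]. We also use Fourier sampling [15], the subspace view of channel identification [16], and nuclear norm minimization [17]. The new point is that an arbitrary pulse imposes a defect of *small rank*. Its multiples have codimension about $F$ among filters of length $D\gg F$, however ill-conditioned the pulse is. We use this fact once to find an approximate equalizer, and again to make the solution exact.

Section II collects standard tools. Section III introduces the model and its geometry. Section IV states the sampling theorem, and Section V develops and analyzes the decoder. Section VI concludes.

## II. BACKGROUND

### A. Notation

Throughout, $N\ge4$ is a power of two, $\lambda=\ln N$, and convolution is circular. We write $e_s$ for the unit impulse at $s$ and $\mathcal F$ for the unnormalized DFT. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_*$ is the nuclear norm.

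Constants $C$ depend only on the amplitude bound $B$ defined below. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $N^{-\omega(1)}$. We may intersect polynomially many such events. As is customary in CS, eigendecompositions, least-squares problems and semidefinite programs of polynomial size count as polynomial-time steps and are regarded as solved exactly.

### B. Concentration

Besides the scalar Bernstein inequality, we use the matrix Hoeffding inequality [18]. If $Y_1,\dots,Y_m$ are independent, centered, symmetric $\ell\times\ell$ matrices of norm at most $a$, then
$$\Pr\Big\{\big\|\textstyle\sum_i Y_i\big\|\ge t\Big\}\le2\ell\, e^{-t^2/(8ma^2)}.$$

### C. Restricted isometries

Draw $m\ge Ck\ln^4P$ rows of the $P\times P$ DFT independently and uniformly, and scale them by $m^{-1/2}$. With probability at least $1-P^{-\ln^3P}$, the result preserves the squared norm of every $k$-sparse vector within a factor $1\pm\frac14$ [19], [3, Thm. 12.31].

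A normalized Gaussian matrix $\Phi$ with $Ck$ rows preserves norms on a fixed $k$-dimensional subspace within a factor $1\pm\frac12$, with probability at least $1-e^{-k}$ [3]. Apply this to the span of a vector $z$ and a subspace $V$. The least-squares estimate $\hat z\in V$ from $y=\Phi z+n$ then obeys
$$\|\hat z-z\|\le3\operatorname{dist}(z,V)+4\|n\|.\tag{1}$$

## III. RANDOM PULSE STREAMS

**Definition 1.** Fix $B\ge1$ and let $\theta=S/N$. The entries of $x\in\mathbb R^N$ are independent. Each is zero with probability $1-\theta$ and is otherwise a copy of a random variable $a$ with
$$1/B\le|a|\le B,\qquad \mathbb Ea^2=1.$$
The pulse $h$ is any fixed unit vector supported on $\{0,\dots,F-1\}$. We call $z=x*h$ a *random pulse stream* with mean overlap $L=\theta F$, and write $\Omega=\operatorname{supp}x$.

The decoder knows $N,S,F,B$, but not the law of $a$. To quantify noise tolerance, let $\sigma=\sigma(h)$ be the minimum of $\|h*w\|$ over unit vectors $w$ supported on $N-F+1$ consecutive indices. No wraparound occurs, so $0<\sigma\le1$ for every pulse.

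In the rest of this section, $S\ge\lambda^2$ and $\theta$ is smaller than a suitable constant. Two linear operations preserve the convolutional structure.

*Centering.* Put $\nabla=e_0-e_1$ and $\beta=(1-\theta(\mathbb Ea)^2)^{1/2}$, and define
$$\xi_t=(x_t-\theta\,\mathbb Ea)/\beta,\qquad h'=\beta\,\nabla*h,\qquad z'=\nabla*z=\xi*h'.$$
The entries $\xi_t=x_t+O(\theta)$ are i.i.d. and centered. They have variance $\theta$ and fourth cumulant $\kappa\theta$, where $\kappa=\mathbb Ea^4+O(\theta)\in[\frac12,2B^2]$. A short vector is the running sum of its differences. Hence, for $w$ of length at most $N-F$,
$$\|h'*w\|\ge\sigma\|w\|/(2N).\tag{2}$$

*Folding.* For $P$ dividing $N$, let $v^{(P)}_r=\sum_{t\equiv r\ (\mathrm{mod}\ P)}v_t$. Folding commutes with convolution. The entries of $\xi^{(P)}$ are i.i.d., with variance $\theta_P=S/P$ and fourth cumulant $\kappa\theta_P$. We only use $P\ge4S$.

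Let $\Omega_P=\Omega\bmod P$. W.o.p., $|\Omega|\le2S$ and no residue class holds more than $\lambda$ spikes, since a given class holds $j$ or more with probability at most $1/j!$. For fixed $b$, Bernstein's inequality applied to the unfolded sum gives, w.o.p.,
$$|\langle b,\xi^{(P)}\rangle|\le\lambda^2\big(\sqrt{\theta_P}\,\|b\|+\|b\|_\infty\big).\tag{3}$$

Write $\xi[t]=(\xi^{(P)}_t,\dots,\xi^{(P)}_{t-\ell+1})^T$ for a window of length $\ell$. With $b^2$ denoting the entrywise square, expansion of the fourth moments gives
$$\theta_P^{-1}\,\mathbb E\,\langle b,\xi[t]\rangle^2\xi[t]\xi[t]^T=\theta_P(\|b\|^2I+2bb^T)+\kappa\operatorname{diag}(b^2).\tag{4}$$
Such moments concentrate even though the windows overlap.

**Lemma 1.** Let $\ell\ge1/\theta_P$, and let $J$ be an interval of $\mathbb Z_P$, possibly all of it, with $|J|\ge4\ell$. Let $f_t$ be a fixed function of the entries of $x$ in the residue classes of window $t$, the same function for each $t$ up to translation. Suppose $0\le f_t\le rN^{C}$ always and $f_t\le r$ w.o.p. Then w.o.p. $\|\xi[t]\|^2\le C\lambda^4\theta_P\ell$ for all $t\in J$, and
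$$\Big\|\frac1{\theta_P|J|}\sum_{t\in J}f_t\,\xi[t]\xi[t]^T-\frac1{\theta_P}\mathbb Ef_0\,\xi[0]\xi[0]^T\Big\|\le\lambda^6r\sqrt{\ell/|J|}.$$

*Proof.* Cut $J$ into an even number of blocks with lengths between $\ell$ and $2\ell$. The windows of one block form a Toeplitz matrix. Its norm is at most the supremum of a trigonometric polynomial whose coefficients are at most $3\ell$ consecutive entries of $\xi^{(P)}$. This supremum is at most twice the maximum on a grid of $C\ell$ points. By (3), its square is at most $C\lambda^4\theta_P\ell$ w.o.p. This proves the first claim.

Each block therefore contributes a matrix of norm at most $Cr\lambda^4\theta_P\ell$ w.o.p. Replace the contribution by zero when this bound fails, which changes its mean by $rN^{-\omega(1)}$. Blocks of equal parity are independent. Matrix Hoeffding, applied to each parity, bounds the total deviation by $Cr\lambda^5\theta_P\sqrt{\ell|J|}$ w.o.p. ∎

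The second property is an uncertainty principle for the spike locations.

**Lemma 2.** Suppose $P\ge\lambda^6$. With probability $1-o(1)$, every $d\in\mathbb R^P$ supported on $\Omega_P$ satisfies
$$P^{-1}\|\mathcal Fd\|_1\ge\lambda^{-3}\|d\|.$$

*Proof.* Given its size, the complement of $\Omega_P$ is a uniformly random set, and w.o.p. that size is at least $P/2$. We can thus couple it to contain $P/2$ independent uniform indices. Since $d$ vanishes there, $\mathcal Fd$ lies in the kernel of a matrix with the restricted isometry property of Section II-C, of order $k=\lfloor P/\lambda^5\rfloor$.

Sort $\mathcal Fd$ by magnitude into groups $g_0,g_1,\dots$ of size $k$. Then $\sum_{j\ge1}\|g_j\|\le\|\mathcal Fd\|_1/\sqrt k$, and the kernel condition gives $\|g_0\|\le2\sum_{j\ge1}\|g_j\|$. Hence $\sqrt P\|d\|=\|\mathcal Fd\|\le3\|\mathcal Fd\|_1/\sqrt k$. ∎

## IV. SAMPLING OF OVERLAPPING PULSE STREAMS

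**Theorem 1.** For every $B$ there is a constant $C_0$ with the following property. Suppose
$$S\ge\lambda^{C_0},\qquad M:=\lambda^{C_0}\big(S+F+L^4/F\big)\le N.\tag{5}$$
There are a random matrix $\Phi$ with at most $M$ rows, satisfying $\mathbb E\|\Phi v\|^2\le5\|v\|^2$ for all $v$, and a randomized polynomial-time decoder such that the following holds. For every pulse $h$ and every fixed noise vector $n$ with
$$\|n\|\le\sigma(h)^3N^{-C_0},$$
the decoder maps $y=\Phi z+n$ to an estimate with
$$\|\hat z-z\|\le7\|n\|,$$
with probability at least $0.99$ over $x$, $\Phi$ and its own random choices. If $n=0$, then on the same event it also returns $x$ and $h$ exactly, up to the inherent shift and scaling.

The term $L^4/F$ is dominated by $S+F$ if $L\le\sqrt F$, and also if $S\ge F^3$. In either case $M$ is within logarithmic factors of the number of parameters. The pulse enters the theorem only through the noise threshold. We record two consequences.

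**Corollary 1.** For all $1\le S,F\le N$, a random pulse stream $z$ can be recovered exactly in polynomial time, with probability at least $0.99$, from $(S+F+S^{4/5}F^{3/5})\operatorname{polylog}N$ noiseless measurements.

*Proof.* We have $\min(N,L^4/F)\le N^{4/5}(L^4/F)^{1/5}=S^{4/5}F^{3/5}$. If (5) holds, use Theorem 1. If $M>N$, take $\Phi=I$. If $S<\lambda^{C_0}$, then $z$ is $F\operatorname{polylog}N$-sparse with probability at least $0.999$, and standard CS applies. ∎

**Corollary 2.** Under (5), for every pulse, $x$ and $h$ can be recovered from the samples of $z$ in polynomial time, up to shift and scaling, with probability at least $0.99$.

*Proof.* Compute $\Phi z$ and apply Theorem 1. ∎

We now describe $\Phi$. Set
$$\varepsilon=\lambda^{-7},\qquad D=\lceil F/\varepsilon^2\rceil,\qquad G=\lceil2D/\varepsilon^2\rceil.$$
Let $P_1$ be the largest power of two not exceeding $\min(N,SD)$. Let $P_2$ be the smallest power of two that is at least $\lambda^{41}(S+G)$. Put
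$$\theta_1=S/P_1\ge1/D,\qquad\rho=1+\theta_1^2D,\qquad T=\lceil\lambda^{60}\rho^2D\rceil.$$
The measurements are:

- **(M1)** the entries of $z^{(P_1)}$ on two diametrically opposite intervals, each of length $5(T+D)$;
- **(M2)** $\lceil\lambda^2\rceil$ groups of $\lceil40S/\varepsilon^2\rceil$ values of $\mathcal Fz$ at independent uniform frequencies, stored as real and imaginary parts;
- **(M3)** all entries of $z^{(P_2)}$;
- **(M4)** $\Phi_1z$ and $\Phi_2z$, for independent Gaussian matrices with $C(S+F)$ rows.

Each of these five blocks is scaled so that it does not increase squared norms in expectation. Undoing the scaling multiplies the noise by at most $\sqrt N$.

Either $\theta_1=\theta$ or $\theta_1<2/D$. Hence $T\le C\lambda^{60}(D+\theta^4D^3)$, and since $\theta^4F^3=L^4/F$, there are at most $M$ rows for large $C_0$. Likewise, (5) gives $P_2\le N$, $100(T+D)\le P_1$ and $\theta\le\theta_1\le\varepsilon$. It also forces $N$ to be as large as we need. None of the constants $C$ below depends on $C_0$.

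## V. STABLE RECOVERY OF OVERLAPPING PULSE STREAMS

The decoder first learns a filter that approximately inverts the pulse. This is enough to locate the spikes. A convex program then removes the remaining error. Algorithm 1 gives an outline, and the following subsections specify the steps and prove Theorem 1. We write $\nu=\|n\|$.

**Algorithm 1**

*Inputs:* $\Phi$, $y$, parameters $N,S,F,B$. *Output:* $\hat x,\hat h,\hat z$.

1. From each interval of (M1), compute an equalizer. {whitening and cumulants}
2. Align the two equalizers, apply them to (M2), and threshold. {spike locations}
3. Solve (11) using (M3), then fit $\hat h$ by least squares. {pulse}
4. Fit $\hat x$ using $\Phi_1$. {amplitudes}
5. Fit $\hat z$ on the tangent space at $(\hat x,\hat h)$ using $\Phi_2$. {final estimate}

### A. Learning an equalizer

In this subsection, signals are folded modulo $P_1$ and $\xi[t]$ has length $D$. Divide an interval of (M1) into five stretches of length $T+D$. For $j=0,\dots,4$, let $J_j$ be the last $T$ indices of stretch $j$. Windows $\xi[t]$ from different sets $J_j$ are independent.

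Let $z'[t]$ be the observed window of $z'$ of length $D-F$. Define
$$W=\Big(\frac1{\theta_1T}\sum_{t\in J_0}z'[t]z'[t]^T\Big)^{-1/2},\qquad y_t=Wz'[t],$$
$$K_j(c)=\frac1{\theta_1T}\sum_{t\in J_j}\langle c,y_t\rangle^2y_ty_t^T-\theta_1(\|c\|^2I+2cc^T).$$

For each $t\in J_1$, let $\Pi_t$ project onto the eigenvectors of $K_2(y_t)$ with eigenvalue above $\tau=1/(16B^2)$. For each $t$ and each of $N^2$ independent standard Gaussian vectors $g$, list a top unit eigenvector of $K_3(\Pi_tg)$. Select the listed vector $v$ that maximizes $v^TK_4(v)v$, and output $w=Wv$.

**Lemma 3.** W.o.p., the filter $u=h'*w$ satisfies $\|u-\varsigma e_s\|\le C\varepsilon$ for some sign $\varsigma$ and some $0\le s<D$. Moreover, $\|w\|\le4N/\sigma$.

*Proof.* Let $H$ be the $D\times(D-F)$ matrix of convolution with $h'$. By (2) it has full column rank, and
$$z'[t]=H^T(\xi[t]+\eta_t),\qquad\|\eta_t\|\le CN^{3/2}\nu/\sigma\le N^{-20}.$$
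These perturbations change the empirical moments of $\xi[t]$ by less than the tolerances used below, so we absorb them there. Since $n$ is fixed, they do not affect independence.

*Whitening.* Put $\gamma=\lambda^{11}\sqrt{D/T}\le\lambda^{-19}/\rho$ and $A=HW$. By Lemma 1, the normalized empirical covariance $\Sigma$ of the windows in $J_0$ is within $\gamma$ of $I$. Since $A^T\Sigma A=I$, the polar factor $U$ of $A$ is an isometry with $\|A-U\|\le2\gamma$.

The projector $Q=UU^T$ onto the range of $H$ depends only on $h'$, and $\operatorname{tr}(I-Q)=F$. So there is a deterministic index $s$ with
$$\|(I-Q)e_s\|^2\le F/D\le\varepsilon^2.\tag{6}$$
Put $p=U^Te_s$. Then $\|Up-e_s\|\le\varepsilon$ and $\|p\|^2\ge1-\varepsilon^2$.

*Cumulant estimate.* Let $j\ge2$. Suppose $c$ is determined by the earlier stretches and the Gaussian draws, and put $b=Ac$. By (3), Lemma 1 applies to $f_t=\langle b,\xi[t]\rangle^2$ with $r=2\lambda^4(\theta_1\|b\|^2+\|b\|_\infty^2)$. Combining it with (4) and $\|A-U\|\le2\gamma$ gives, w.o.p.,
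$$\|K_j(c)-\kappa U^T\operatorname{diag}(b^2)U\|\le C\gamma(\theta_1\|c\|^2+\|b\|_\infty^2).\tag{7}$$
The right side is at most $\varepsilon^2$ whenever $\|c\|^2\le C\lambda^4\theta_1D$ and $\|b\|_\infty\le C\lambda^2$. Each use of (7) below meets these conditions.

*A small subspace that nearly contains $p$.* Since $\theta_1T\ge\lambda^{60}$, w.o.p. some $t\in J_1$ has exactly one spike in the residue class $t-s$. Take $c=y_t$, so that $b=AA^T\xi[t]$ up to the negligible perturbation. Lemma 1 gives $\|c\|^2\le C\lambda^4\theta_1D$.

The matrix $A$ is independent of stretch 1. Applying (3) to the rows of $AA^T$ and to $AA^Te_s-e_s$, simultaneously for all indices in $J_1$, gives
$$\|b\|_\infty\le C\lambda^2,\qquad |b_s-\xi^{(P_1)}_{t-s}|\le C\lambda^2\varepsilon.$$
Thus $|b_s|\ge1/(2B)$ and $\kappa b_s^2\ge2\tau$.

By (6) and (7), $\|K_2(c)p-\kappa b_s^2p\|\le C\lambda^4\varepsilon$. Write $\Pi=\Pi_t$. All eigenvalues of $K_2(c)$ off the range of $\Pi$ are at most $\tau$, so
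$$\|p-\Pi p\|\le C\lambda^{-3}.$$
The comparison matrix in (7) is positive semidefinite with trace at most $\kappa\|b\|^2$. By Weyl's inequality, $\operatorname{rank}\Pi\le2\kappa\|b\|^2/\tau\le C\lambda^4\theta_1D$.

*Isolating one coordinate.* Let $q=\Pi p/\|\Pi p\|$, and write $g=g_1q+g^\perp$ with $g^\perp\perp q$. Then
$$b':=A\Pi g=g_1Aq+\zeta,\qquad\zeta=A\Pi g^\perp,\qquad\|Aq-e_s\|\le C\lambda^{-3}.$$
The coordinates of $\zeta$ are Gaussian with standard deviation at most $1.01$. The coordinate $\zeta_s=\langle\Pi A^Te_s-q,g^\perp\rangle$ has standard deviation at most $C\lambda^{-3}$. So, with probability at least $\frac12$,
$$\|\zeta\|_\infty\le1.5\sqrt\lambda,\qquad|\zeta_s|\le1,\qquad\|\Pi g^\perp\|^2\le4\operatorname{rank}\Pi.$$
Independently, $1.7\sqrt\lambda\le g_1\le2\sqrt\lambda$ with probability at least $N^{-3/2}$. W.o.p. one of the $N^2$ draws has all these properties.

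For that draw, $1.6\sqrt\lambda\le b'_s\le2.1\sqrt\lambda$, while $|b'_i|\le1.55\sqrt\lambda$ for $i\ne s$. Hence the entry $\Lambda_{ss}$ of $\Lambda=\kappa\operatorname{diag}(b'^2)$ exceeds all the others by at least $0.15\kappa\lambda$. Let $v$ be the top eigenvector of $K_3(\Pi g)$. Comparing its Rayleigh quotient with that of $p$, and using (7), gives
$$\Lambda_{ss}(1-\varepsilon^2)-2\varepsilon^2\le\langle Uv,\Lambda Uv\rangle\le\Lambda_{ss}-0.15\kappa\lambda\big(1-(Uv)_s^2\big).$$
Thus $(Uv)_s^2\ge1-C\varepsilon^2$.

*Selection.* The list is independent of stretch 4. By (7), every listed vector has $|v^TK_4(v)v-\kappa\|Uv\|_4^4|\le2\varepsilon^2$. The selected vector therefore satisfies
$$\|Uv\|_\infty^2\ge\|Uv\|_4^4\ge1-C\varepsilon^2.$$
So $u=Av$ is within $C\varepsilon$ of a signed impulse, possibly at a different index, which we rename $s$. The bound on $\|w\|$ follows from (2). ∎

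### B. Locating the spikes

We return to unfolded signals. If $t$ is more than $D$ from the training interval modulo $P_1$, then $u$ is independent of the entries of $\xi$ that enter $(\xi*u)_t$. By (3), w.o.p. for all such $t$,
$$|(w*z')_t-\varsigma\xi_{t-s}|\le C\lambda^2\varepsilon.\tag{8}$$
We train two equalizers so that every $t$ is far from at least one training interval.

To align them, choose the sign and the shift of magnitude below $D$ that bring the output of the second closest to that of the first, on $T$ central samples of one interval of (M1). By Lemma 1 with $\ell=3D$ and $f_t=1$, the squared output distance is $(1+o(1))\theta_1T$ times the squared distance between the corresponding filters $u$. This holds uniformly over filters. The filter distance is at most $C\varepsilon$ for the correct choice and at least $1$ for any other. After alignment, both equalizers satisfy (8) with the same $\varsigma$ and $s$, at distance more than $2D$ from their own intervals.

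We estimate their outputs from (M2). For a uniform frequency $k$, the variable
$$\operatorname{Re}\big\{\mathcal F(w*z')(k)\,e^{2\pi ikt/N}\big\}$$
is computable from $\mathcal Fz(k)$. Its mean is $(w*z')_t$, and its variance is at most $\|\xi*u\|^2\le4S$. The last bound is Lemma 1 with $P=N$, $J=\mathbb Z_N$ and $\ell=\max(3D,\lceil1/\theta\rceil)$.

By Chebyshev's inequality, each group mean is within $\varepsilon$ of $(w*z')_t$ with probability at least $0.9$. The median over the groups is within $\varepsilon$ for all $t$ w.o.p. Noise adds at most $N^C\nu/\sigma\le\varepsilon$.

Now use the inherent ambiguity to relabel $x_t$ as $\varsigma x_{t+D-s}$, and $\xi$ likewise, with the opposite shift and the same sign applied to $h$ and $h'$. Both pulses are then supported in $[0,2D)$. Every property of $x$ used below is invariant under signed shifts, so the dependence of $s$ on $x$ is harmless.

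Let $\tilde x_t$ be the estimated output at $t+D$ of an equalizer that is valid there, set to zero if its magnitude is below $1/(2B)$. We have proved that
$$\operatorname{supp}\tilde x=\Omega,\qquad\|\tilde x-x\|_\infty\le C\lambda^2\varepsilon.\tag{9}$$

### C. Recovering the pulse

Let a bar denote folding modulo $P_2$. Write $\bar\Omega=\Omega_{P_2}$, and let $m$ be the fold of $\tilde x$. Let $X(v)$ be the $P_2\times G$ matrix whose columns are the first $G$ cyclic shifts of $v$.

Apply Lemma 1 on all of $\mathbb Z_{P_2}$ with $\ell=\max(2G,\lceil P_2/S\rceil)$. For $r=1$ its error is at most $\varepsilon^2$. We obtain, w.o.p.,
$$X(\bar\xi)^TX(\bar\xi)\succeq\tfrac S2I,\qquad\sum_{0<|j|<G}\langle d,e_j*\bar\xi\rangle^2\le2\varepsilon^2S\|d\|^2\tag{10}$$
for all $d$ supported on $\bar\Omega$. The first bound uses $f_t=1$. For the second, take $f_t=\mathbf 1\{t-G\in\bar\Omega\}$ and delete coordinate $G$ of the window. The remaining coordinates are independent of $f_t$, so the normalized expectation is at most $(S/P_2)I\preceq\varepsilon^2I$. Hence the matrix with entries $\bar\xi_{r-j}$, for $r\in\bar\Omega$ and $0<|j|<G$, has squared norm at most $2\varepsilon^2S$.

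Let $R$ project onto the span of the first $G-2D+1$ shifts of $\bar z'$, which (M3) provides. The decoder solves
$$\min_v\ \Psi(v):=\|(I-R)X(v)\|_*\quad\text{subject to}\quad\operatorname{supp}v\subseteq\bar\Omega,\ \ \langle v,m\rangle=\|m\|^2.\tag{11}$$

Each residue class holds at most $\lambda$ spikes. By (9), the entries of $m$ on $\bar\Omega$ are therefore within $C\lambda^{-4}$ of those of both $\bar x$ and $\bar\xi$. Also $\|\bar x\|\ge\sqrt S/2$, by (10) and $\|\bar x-\beta\bar\xi\|^2\le S^2/P_2$. Thus $\alpha\bar x$ is feasible for some $\alpha=1+o(1)$.

**Lemma 4.** Let $R$ be the noiseless projector. With probability $1-o(1)$, every feasible point $\alpha\bar x+d$ satisfies
$$\Psi(\alpha\bar x+d)-\Psi(\alpha\bar x)\ge\tfrac12\lambda^{-3}G\|d\|.$$

*Proof.* Let $Q_2$ project $\mathbb R^G$ onto the span of the first $G-2D+1$ shifts of $h'$. The complementary projector $Q_2^\perp$ has rank $2D-1\le\varepsilon^2G$.

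Let $E_0$ project onto the column space of $X(\bar\xi)$, and let $E$ project onto that space together with the constant vector. The range of $E$ contains the columns of $X(\bar x)$ and the range of $R$. Since $\bar x*h'=\beta\bar z'$, the columns of $X(\bar x)Q_2$ lie in the range of $R$. Consequently,
$$(I-R)X(\bar x)=(E-R)X(\bar x)Q_2^\perp.$$

The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks. Use the row projectors $E-R$ and $I-E$, with the column projectors $Q_2^\perp$ and $Q_2$. The triangle inequality then gives
$$\begin{aligned}\Psi(\alpha\bar x+d)-\Psi(\alpha\bar x)&\ge\|(I-E)X(d)Q_2\|_*-\|X(d)Q_2^\perp\|_*\\&\ge\|X(d)\|_*-\|EX(d)\|_*-2\|X(d)Q_2^\perp\|_*.\end{aligned}\tag{12}$$

We bound the three terms in turn. Let $\mathcal Fc$ be the phase of $\mathcal Fd$, taken to be zero where $\mathcal Fd$ vanishes. Then $c$ is real and $\|X(c)\|\le1$. By duality and Lemma 2,
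$$\|X(d)\|_*\ge G\langle c,d\rangle=GP_2^{-1}\|\mathcal Fd\|_1\ge\lambda^{-3}G\|d\|.$$

Next, $d$ is supported on $\bar\Omega$ and orthogonal to $m$, so $|\langle d,\bar\xi\rangle|\le C\lambda^{-4}\sqrt S\|d\|$. With (10), this yields the Frobenius bound
$$\|E_0X(d)\|_{\rm Fr}^2\le\frac{2G}S\sum_{|j|<G}\langle d,e_j*\bar\xi\rangle^2\le C\lambda^{-8}G\|d\|^2.$$
The projector $E-E_0$ has rank at most one, and $\|X(d)\|_{\rm Fr}=\sqrt G\|d\|\le\varepsilon G\|d\|$. Therefore $\|EX(d)\|_*\le C\lambda^{-4}G\|d\|$.

Finally, the rank of $Q_2^\perp$ gives $\|X(d)Q_2^\perp\|_*\le\varepsilon G\|d\|$. Substituting the three bounds in (12) proves the lemma. ∎

Without noise, $\alpha\bar x$ is thus the unique solution of (11). With noise, (2) and (10) show that the matrix defining $R$ has smallest singular value at least $\sigma/N$. The computed projector therefore differs from $R$ by at most $\eta=N^C\nu/\sigma$. This changes $\Psi(v)$ by at most $\eta G\|v\|$. By Lemma 4, the computed minimizer $v=\alpha\bar x+d$ obeys
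$$\tfrac12\lambda^{-3}\|d\|\le\eta\,(2\|\alpha\bar x\|+\|d\|),$$
so $\|d\|\le N^C\nu/\sigma$.

Let $\hat h$ be the least-squares solution of $v*\hat h=\bar z$ among filters supported in $[0,2D)$, using the observed $\bar z$. For any such filter $g$, (10) gives
$$\|\bar x*g\|\ge\tfrac\beta2\|\bar\xi*\nabla*g\|\ge\|g\|/N.$$
Convolution with $v$ obeys the same bound up to a factor of two, and $h/\alpha$ has residual at most $N^C\nu/\sigma$. Hence
$$\|\hat h-h/\alpha\|\le N^C\nu/\sigma.\tag{13}$$

### D. Recovering the signal

Convolution with $h$ is injective on vectors $d$ supported on $\Omega$. Indeed, Lemma 2 with $P=N$, Lemma 3 and the Cauchy–Schwarz inequality give
$$\|d*u\|\ge\frac1N\sum_k|\mathcal Fd(k)|\,|\mathcal Fu(k)|\ge(\lambda^{-3}-C\varepsilon)\|d\|.$$
On the other hand, $\|d*u\|\le2\|w\|_1\|d*h\|$. Thus $\|d*h\|\ge\sigma N^{-2}\|d\|$. By (13) and the noise bound,
$$\|d*\hat h\|\ge\tfrac12\sigma N^{-2}\|d\|.\tag{14}$$

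Let $\hat x$, supported on $\Omega$, give the least-squares fit of $\Phi_1(\hat x*\hat h)$ to its measurements. The subspace being searched is independent of $\Phi_1$, has dimension at most $2S$, and contains $\alpha x*\hat h$. By (1), (13) and (14),
$$\|\hat x-\alpha x\|\le N^C\nu/\sigma^2.\tag{15}$$
If $\nu=0$, then (13) and (15) give both factors exactly.

Finally, let $\hat z$ be the least-squares estimate from $\Phi_2$ on the subspace
$$V=\{d*\hat h+\hat x*g:\ \operatorname{supp}d\subseteq\Omega,\ \operatorname{supp}g\subseteq[0,2D)\}.$$
Since the shift of the pulse is unknown, this subspace has dimension up to $2S+2D$. We accordingly give $\Phi_2$ in (M4) $C(S+D)$ rows, which remains within the bound $M$.

The subspace $V$ is independent of $\Phi_2$ and contains $\alpha x*\hat h+\hat x*(h/\alpha-\hat h)$. This vector differs from $z$ by $(\alpha x-\hat x)*(h/\alpha-\hat h)$. Therefore
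$$\operatorname{dist}(z,V)\le N^C\nu^2/\sigma^3\le\nu$$
for large $C_0$, and (1) gives $\|\hat z-z\|\le7\nu$.

The total failure probability is $o(1)$, hence below $0.01$ for large $C_0$. The decoder uses $O(N^3)$ eigendecompositions, one semidefinite program, and polynomially many elementary operations. This completes the proof of Theorem 1. ∎

## VI. CONCLUSIONS

We have shown that random pulse streams with an arbitrary unknown pulse can be acquired with nearly as few measurements as they have parameters, and decoded in polynomial time, up to a mean overlap of $\sqrt F$. Heavier overlap costs an additional $L^4/F$ measurements, up to logarithms. We do not know whether that term can be reduced.

The result is asymptotic. Its logarithmic exponents are large and unoptimized, and we make no claim about practical performance. The matrix is designed rather than i.i.d., and the noise threshold can be very small for smooth pulses. Arbitrarily small spikes, noise at moderate levels, and variation in shape from pulse to pulse remain open.
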